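\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Quantum Transport Plans: The Wasserstein Distance of Order 1 as a Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the quantum Wasserstein distance of order 1 of De Palma, Marvian, Trevisan and Lloyd is the optimal cost of a transport problem.
A mover holds a purification of a state of $n$ qudits, operates for free on a private workspace, and visits one qudit at a time, choosing the qudit in superposition.
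The infimum of the expected number of visits needed to turn one state exactly into another is their $W_1$ distance.
On many copies, the same number is the optimal rate of visits, with an exponential strong converse.
Both results extend to quantum channels when the distance is stabilized with a reference system.
As consequences, the worst-case $W_1$ damage of a measurement equals the optimal expected number of visits needed to perform it, and pure states at distance $o(n/\ln n)$ are interconvertible with $o(n)$ qubits of communication and vanishing error, for fixed local dimension and number of parties.
We then determine the speed limit of the distance for open systems.
A system--environment Hamiltonian of unit norm whose terms involve at most $k$ qudits each moves states at speed $O(n^{k/(k+1)})$, and for large local dimension this is optimal up to a universal constant.
\end{abstract}

\begin{IEEEkeywords}
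Quantum optimal transport, Wasserstein distance, quantum query complexity, strong converse, gentle measurements, quantum speed limits.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivations}
\IEEEPARstart{T}{he} quantum $W_1$ distance of De Palma, Marvian, Trevisan and Lloyd \cite{DMTL} compares states of $n$ qudits on a scale where a change of one qudit counts at most one.
It has been applied to concentration inequalities \cite{DR}, variational algorithms \cite{DMRS}, lattice systems \cite{DT23} and almost i.i.d.\ sources \cite{GDL}.
However, its definition does not involve any transport.
The distance is introduced as a norm, and its dual formulation tells us that close states give similar expectation values to Lipschitz observables.
Neither formulation describes a process that turns one state into the other.

An operation on few qudits produces a small displacement in this distance.
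The basic question is the converse: if two states are close, can one be reached from the other by acting on few qudits?
Two natural ways of making this question precise fail.
If the qudits are chosen classically, states at distance $\sqrt n$ can require an action on all $n$ qudits (Example~\ref{ex:rot}).
If every channel with Kraus operators of low weight is allowed, then for large local dimension a weight $O(\ln n)$ can produce a displacement $\Omega(n)$ (Corollary~\ref{cor:kraus}).
We identify a model between these two in which the converse holds with equality.

\subsection{The classical transport problem}
Let $p$ and $q$ be probability distributions on strings of $n$ symbols, and let $h$ be the Hamming distance.
Their $W_1$ distance \cite{Ornstein,Villani} is
\begin{equation}\label{eq:classical}
W_1(p,q)=\min_\pi\sum_{x,y}\pi(x,y)\,h(x,y)\,,
\end{equation}
where $\pi$ ranges over the joint distributions with marginals $p$ and $q$.
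Each $\pi$ is a plan for a mover who knows $x$: sample $y$, and rewrite the symbols where $x$ and $y$ differ.
The distance is the least expected number of rewritten symbols.

The same number is the least mass of a flow from $p$ to $q$ along the edges of the Hamming graph, and the largest difference between the expectation values of a $1$-Lipschitz function.
Ref.~\cite{DMTL} gives quantum versions of these last two formulations.
We provide the quantum version of \eqref{eq:classical}.

\subsection{Our contribution}
Our model is made precise in Section~\ref{sec:plans}.

\begin{defn}[Quantum transport plan, informal]
A mover holds a purification of the state of the qudits in a workspace, where any unitary operation is free.
At each step the mover either stays idle or visits one qudit, \emph{i.e.}, applies a joint unitary operation to that qudit and the workspace.
This choice can be made in superposition.
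The cost of the plan is the expected number of visits.
\end{defn}

The purification plays the role of the knowledge of $x$.
For pure states, and for operations on an unknown input, the workspace starts blank.
We count only visits, and make no claim on the size of the workspace or on computational efficiency.

Our main result, proved in Section~\ref{sec:MK}, is that for any two states $\rho$ and $\sigma$
\begin{equation}\label{eq:main}
\left\|\rho-\sigma\right\|_{W_1}=\inf\left\{\text{cost of a transport plan from $\rho$ to $\sigma$}\right\}\,.
\end{equation}
The conversion is exact, and no constant is lost.
If an error $\epsilon$ is allowed, $\lceil 8\|\rho-\sigma\|_{W_1}/\epsilon^2\rceil$ steps suffice, whatever the number and the dimension of the qudits.
We prove \eqref{eq:main} more generally for quantum channels.
In particular, the cost of implementing a channel is the largest displacement that it produces on an input entangled with a reference.

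In Section~\ref{sec:coding}, we prove a coding theorem: the $W_1$ distance is the optimal number of steps per copy for converting many copies.
The error tends exponentially to zero above this rate and to one below it.

In Section~\ref{sec:appl}, we address two themes raised in Ref.~\cite{DMTL}:
\begin{itemize}
\item A measurement is gentle in the $W_1$ distance on all inputs, including those entangled with a reference, if and only if it can be performed with few visits.
The least damage needed to measure a Boolean function is its quantum query complexity, up to universal multiplicative and additive constants.
\item Perturbations of size $o(n/\ln n)$ are known to change the entanglement entropy by $o(n)$ \cite{DMTL}.
We prove that, for fixed local dimension and any fixed number of parties, two pure states at such a distance can be converted into each other with $o(n)$ qubits of communication and vanishing error.
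\end{itemize}

In Section~\ref{sec:speed}, we determine how fast a state can move.
A classical process that changes $k$ symbols at unit rate has speed at most $k$.
We prove that a Hamiltonian of unit operator norm whose terms act on at most $k$ qudits and on an environment has speed at most $50\,n^{k/(k+1)}$, for any local dimension.
With the help of the main theorem, we prove that an explicit Hamiltonian attains this speed up to a universal constant when $n\ge24$, $k\le n/6$ and the local dimension is a prime $d\ge100\,n^k$.
For closed systems our bounds do not match: the optimal exponent lies between $(k-1)/k$ and $k/(k+1)$.
Section~\ref{sec:future} collects some open questions.

\subsection{Related works}
Several quantum Wasserstein distances are defined from the outset through couplings or channels \cite{GMP,DT21,BF}; see \cite{Beatty} for a survey.
They are different from the distance of Ref.~\cite{DMTL}, for which we are not aware of a previous exact characterization as the cost of a process.
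The largest $W_1$ displacement of a unitary operator is a lower bound to its circuit cost \cite{LBKJL}, and another $W_1$ distance between channels is defined in \cite{DM}.
Quantum Hamming geometries based on the weight of operators appear in \cite{OW,KW}.

Our methods come from quantum query complexity, where an algorithm reads a classical string in superposition.
There, the adversary bound \cite{HLS} characterizes function evaluation and, up to the treatment of errors, state conversion \cite{Reichardt,LMRSS}.
The closest works to ours are by Belovs and Yolcu \cite{BY}, who define the expected number of queries and prove that it equals the adversary bound, and by Yolcu \cite{Yolcu}, who formulates their argument for control problems with a fixed interaction.
Our notion of cost and the repeated use of a small catalyst in the proof of Theorem~\ref{thm:MK} are taken from these works.
The description of an algorithm through reduced states goes back to \cite{BSS}.
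The new points in Theorem~\ref{thm:MK} are the identification of the $W_1$ distance as the adversary bound for read--write access to qudits, and the exact formula for channels acting on unknown entangled inputs.
Our strong converse uses an exponential potential, as in the multiplicative adversary method \cite{LR}.

The exponent $k/(k+1)$ is familiar from Ambainis's algorithm for $k$-distinctness \cite{Ambainis} and from the lower bound of Belovs and \v{S}palek for $k$-sum \cite{BS}, which inspired the two halves of Section~\ref{sec:speed}.
Our lower bound also borrows the bookkeeping of supports from \cite{Zhandry} and the relation between distinguishing states and flipping their relative phase from \cite{AAS}.
The additional ingredient is that monogamy of entanglement keeps the norm of the Hamiltonian bounded.
For commuting variables, Ambainis and Belovs \cite{AB} have exhibited bounded polynomials of constant degree over a large alphabet that require $\Omega(n^{1/3})$ queries.

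\section{Notation}
All Hilbert spaces have finite dimension.
The system $A$ consists of $n$ qudits of dimension $d$, labelled by $[n]=\{1,\ldots,n\}$.
Identity factors are usually omitted, and we write $\psi$ for both a unit vector and the associated state.
We denote by $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_\diamond$ the trace, operator and diamond norms.

For $i\in[n]$, let $\cE_i(Y)=(\I_i/d)\otimes\Tr_iY$ and $\Delta_i=\id-\cE_i$.
These maps are commuting orthogonal projections for the Hilbert--Schmidt product, and $\cE_i$ does not increase the operator norm.
For $S\subseteq[n]$, let $\cE_S$ and $\Delta_S$ be their products over $i\in S$.
Any operator $Y$ is the sum of the mutually orthogonal components
\begin{equation}\label{eq:components}
Y_S=\Delta_S\,\cE_{[n]\setminus S}(Y)\,,\qquad S\subseteq[n]\,.
\end{equation}
We say that $Y$ has \emph{weight} at most $k$ if $Y_S=0$ whenever $|S|>k$.
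Equivalently, $Y$ is a sum of terms that act on at most $k$ qudits each, and arbitrarily on any system other than $A$.
The weight is subadditive under products.

Let $R$ be a reference system, and let $X$ be a self-adjoint operator on $AR$ with $\Tr_AX=0$.
We set
\begin{equation}\label{eq:norm}
\|X\|_{W_1}=\frac12\min\left\{\sum_{i=1}^n\big\|X^{(i)}\big\|_1:X=\sum_{i=1}^nX^{(i)},\;X^{(i)}={X^{(i)}}^\dag,\;\Tr_iX^{(i)}=0\right\}\,.
\end{equation}
Such decompositions exist, \emph{e.g.}, $X^{(i)}=\Delta_i\cE_{[i-1]}(X)$.
The Lipschitz constant of a self-adjoint operator $H$ on $AR$ is
\begin{equation}
\|H\|_L=2\max_{i\in[n]}\min_{H^{(i)}}\big\|H-H^{(i)}\big\|_\infty\,,
\end{equation}
where $H^{(i)}$ is self-adjoint and acts trivially on the $i$-th qudit.
These operators form the annihilator of the kernel of $\Tr_i$, hence the duality between the trace and operator norms gives
\begin{equation}\label{eq:dual}
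\|X\|_{W_1}=\max\left\{\Tr[HX]:\|H\|_L\le1\right\}\,.
\end{equation}
For trivial $R$, these are the norm and the Lipschitz constant of Ref.~\cite{DMTL}.
In this case $\|X\|_{W_1}\le\frac n2\|X\|_1$, the norm does not increase under one-qudit channels or when qudits are discarded, and the distance is additive on product states \cite[Propositions 2--4]{DMTL}.

A \emph{dilation} of a completely positive map $\Lambda$ from a system $B$ to $A$ is a linear map $V$ from $B$ to $AM$ such that $\Lambda=\Tr_M[V\cdot V^\dag]$.
Two dilations of the same map with the same $M$ differ by a unitary operator on $M$.

\section{Quantum transport plans}\label{sec:plans}
We treat states as channels with a trivial input, so that their dilations are their purifications.

\begin{defn}[$W_1$ distance between channels]
For any quantum channels $\Phi$ and $\Psi$ from $B$ to $A$, let
\begin{equation}
W_1(\Phi,\Psi)=\sup_{R,\,\omega}\left\|\left((\Psi-\Phi)\otimes\id_R\right)(\omega)\right\|_{W_1}\,,
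\end{equation}
where $\omega$ ranges over the states of $BR$.
\end{defn}

Tensoring with a state of $R$ does not change \eqref{eq:norm}, so for states we recover $W_1(\rho,\sigma)=\|\rho-\sigma\|_{W_1}$.

\begin{defn}[Step]
A step with workspace $M$ is a unitary operator on $AM$ given in the form
\begin{equation}\label{eq:step}
U=G\sum_{i=0}^nU_i\,P_i\,.
\end{equation}
Here $G$ is a unitary operator on $M$, the $P_i$ are mutually orthogonal projectors on $M$ with sum $\I$, and $U_0=\I$.
For $i\in[n]$, the unitary operator $U_i$ acts only on the $i$-th qudit and $M$, and commutes with $P_i$.
\end{defn}

We call $i$ the \emph{address}.
The address $0$ means that the mover is idle, and any other address is a \emph{visit}.

\begin{defn}[Quantum transport plan]
A transport plan from $\Phi$ to $\Psi$ consists of a dilation $V_0$ of $\Phi$ and of steps $U^{(1)},\ldots,U^{(T)}$ such that, setting $V_t=U^{(t)}V_{t-1}$, the isometry $V_T$ is a dilation of $\Psi$.
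The cost operator of the $t$-th step is
\begin{equation}
C_t=V_{t-1}^\dag\big(\I-P_0^{(t)}\big)V_{t-1}\,,
\end{equation}
and the cost of the plan is $\|C_1+\ldots+C_T\|_\infty$.
\end{defn}

On the input $\omega$, the probability of a visit at the $t$-th step is $\Tr[\omega\,C_t]$.
The cost is therefore the expected number of visits on the worst input, and it is at most $T$.

\begin{rem}\label{rem:free}
The workspace can be enlarged by a direct summand with address $0$.
A unitary operator on $M$ can be absorbed into the previous step through $G$, or into the next step by also conjugating its $U_i$ and $P_i$.
Hence the initial and final dilations of a plan can be prescribed at will, and plans can be concatenated without changing their cost operators.
\end{rem}

The effect of a step can be described without any mention of the workspace:

\begin{prop}[One step]\label{prop:step}
Let $\Theta$ and $\Theta'$ be channels from $B$ to $A$.
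There is a one-step plan from $\Theta$ to $\Theta'$ with cost operator $C$ if and only if there are completely positive maps $\Lambda_i,\,\Lambda_i'$ such that
\begin{equation}\label{eq:onestep}
\Theta=\sum_{i=0}^n\Lambda_i\,,\quad\Theta'=\sum_{i=0}^n\Lambda_i'\,,\quad\Lambda_0=\Lambda_0'\,,\quad\Tr_i\circ\Lambda_i=\Tr_i\circ\Lambda_i'\;\;\forall\,i\in[n]\,,\quad C=\sum_{i=1}^n\Lambda_i^\dag(\I)\,.
\end{equation}
\begin{proof}
Given a dilation $V$ of $\Theta$ and a step \eqref{eq:step}, let $\Lambda_i$ and $\Lambda_i'$ be the maps with dilations $P_iV$ and $U_iP_iV$.
Since $U_iP_i=P_iU_i$, the terms with two different addresses vanish under $\Tr_M$.
Since $U_i$ acts only on the $i$-th qudit and $M$, it has no effect once both are traced out.
This gives \eqref{eq:onestep}.

Conversely, choose dilations $Y_i,\,Y_i'$ of $\Lambda_i,\,\Lambda_i'$ with a common environment $F$ and with $Y_0=Y_0'$.
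For $i\in[n]$, both $Y_i$ and $Y_i'$ are dilations of $\Tr_i\circ\Lambda_i$ whose environment consists of $F$ and the $i$-th qudit.
Therefore, $Y_i'=U_iY_i$ for a unitary operator $U_i$ on this environment.
The required plan has workspace $F\otimes\mathbb{C}^{n+1}$, dilation $V=\sum_iY_i\otimes|i\rangle$, projectors $P_i=|i\rangle\langle i|$ and $G=\I$.
\end{proof}
\end{prop}

\section{The quantum Monge--Kantorovich theorem}\label{sec:MK}
The positive and negative parts of the operators $X^{(i)}$ in \eqref{eq:norm} resemble the maps in \eqref{eq:onestep}.
However, their total mass can exceed one, and their supports can be unrelated to the initial state, so they cannot be moved in one step.
Following the idea of \cite{BY}, we add a small multiple of them to the initial state and use it many times.

\begin{thm}[Quantum Monge--Kantorovich theorem]\label{thm:MK}
For any quantum channels $\Phi$ and $\Psi$ from $B$ to $A$,
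\begin{equation}\label{eq:MK}
W_1(\Phi,\Psi)=\inf\left\{\textnormal{cost of a transport plan from $\Phi$ to $\Psi$}\right\}\,.
\end{equation}
Moreover, for any $T\ge1$ and any dilations $V_\Phi$ and $V_\Psi$ of the two channels, there is a product $U$ of $T$ steps on an enlarged workspace such that
\begin{equation}\label{eq:approx}
\left\|U\,V_\Phi-V_\Psi\right\|_\infty\le\sqrt{\frac{8\,W_1(\Phi,\Psi)}{T}}\,.
\end{equation}
\begin{proof}
Let $w=W_1(\Phi,\Psi)$, and consider any plan from $\Phi$ to $\Psi$ and any input $\omega$ on $BR$.
By Proposition~\ref{prop:step}, the $t$-th step changes the state of $AR$ by $\sum_{i=1}^nX^{(i)}$, where $X^{(i)}=((\Lambda_i'-\Lambda_i)\otimes\id_R)(\omega)$.
We have $\Tr_iX^{(i)}=0$ and $\frac12\|X^{(i)}\|_1\le\Tr\,\Lambda_i(\omega_B)$.
The change has therefore $W_1$ norm at most $\Tr[\omega_B\,C_t]$.
Summing over $t$ and taking the supremum over $\omega$, we find that the cost is at least $w$.

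For the converse we can assume $w>0$, since otherwise $\Phi=\Psi$ and idle steps suffice.
By Lemma~\ref{lem:flow} of Appendix~\ref{app:lemmas}, there are completely positive maps $\Lambda_i,\,\Lambda_i'$, $i\in[n]$, such that
\begin{equation}\label{eq:flow}
\Psi-\Phi=\sum_{i=1}^n\left(\Lambda_i'-\Lambda_i\right)\,,\qquad\Tr_i\circ\Lambda_i=\Tr_i\circ\Lambda_i'\,,
\end{equation}
and $\sum_{i=1}^n\Lambda_i^\dag(\I)\le w\,\I$.
Choose a completely positive map $\Lambda_0=\Lambda_0'$ with $\sum_{i=0}^n\Lambda_i^\dag(\I)=w\,\I$, and set
\begin{equation}
\Gamma=\sum_{i=0}^n\Lambda_i\,,\qquad\Gamma'=\sum_{i=0}^n\Lambda_i'=\Gamma+\Psi-\Phi\,,\qquad\delta=\frac{w}{T+w}\,.
\end{equation}
Then $\Gamma/w$ is a channel, and so are
\begin{equation}\label{eq:Theta}
\Theta_t=\frac{(T-t)\,\Phi+t\,\Psi+\Gamma}{T+w}\,,\qquad t=0,\ldots,T\,.
\end{equation}
For $t<T$ we also have
\begin{equation}\label{eq:Theta2}
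\Theta_{t+1}=\frac{(T-t)\,\Phi+t\,\Psi+\Gamma'}{T+w}\,.
\end{equation}
We apply Proposition~\ref{prop:step} to \eqref{eq:Theta} and \eqref{eq:Theta2}, including the multiples of $\Phi$ and $\Psi$ in the idle part.
We get a step from $\Theta_t$ to $\Theta_{t+1}$ with cost operator at most $\delta\,\I$.
These $T$ steps lead from
\begin{equation}
\Theta_0=(1-\delta)\,\Phi+\delta\,\frac{\Gamma}{w}\qquad\text{to}\qquad\Theta_T=(1-\delta)\,\Psi+\delta\,\frac{\Gamma}{w}\,.
\end{equation}

It remains to correct the endpoints.
Any channel from $B$ to $A$ can be turned into any other in $2n$ steps.
Indeed, $n$ steps swap the qudits with blank qudits of the workspace.
The workspace then contains an isometric image of $B$, which a free unitary operator turns into a dilation of the target, and $n$ more swaps put the output in place.
We control this procedure on a workspace qubit in the state $\sqrt{1-\delta}\,|0\rangle+\sqrt\delta\,|1\rangle$.
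This leads from $\Phi$ to $\Theta_0$ in $2n$ steps, each with cost operator $\delta\,\I$.
In the same way, $2n$ steps lead from $\Theta_T$ to $\Psi$, starting from a dilation where such a qubit labels the two terms of $\Theta_T$.
We have built a plan from $\Phi$ to $\Psi$ with
\begin{equation}\label{eq:uniform}
N=T+4n\;\text{ steps}\,,\qquad C_t\le\delta\,\I\quad\forall\,t\in[N]\,.
\end{equation}
Since $N\delta\to w$ as $T\to\infty$, we get \eqref{eq:MK}.

To prove \eqref{eq:approx}, let $V_\Gamma$ be a dilation of $\Gamma/w$ whose support in the workspace is orthogonal to those of $V_\Phi$ and $V_\Psi$.
By Remark~\ref{rem:free}, the product $U$ of the $T$ steps from $\Theta_0$ to $\Theta_T$ can be chosen such that
\begin{equation}
U\left(\sqrt{1-\delta}\,V_\Phi+\sqrt\delta\,V_\Gamma\right)=\sqrt{1-\delta}\,V_\Psi+\sqrt\delta\,V_\Gamma\,.
\end{equation}
The isometry in parentheses is at distance $\sqrt{2-2\sqrt{1-\delta}}\le\sqrt{2\delta}$ from $V_\Phi$, and the right-hand side is at the same distance from $V_\Psi$.
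Since $\delta\le w/T$, the triangle inequality gives \eqref{eq:approx}.
\end{proof}
\end{thm}

Every upper bound to the $W_1$ distance is thus a protocol.
For instance, by the quantum Marton inequality \cite[Theorem 2]{DMTL}, a mover who holds a purification of a product state $\sigma$ can turn it into any state $\rho$ at any cost above $\sqrt{n\,S(\rho\|\sigma)/2}$, where $S(\rho\|\sigma)$ is the relative entropy.

The superposition of the addresses cannot be dispensed with:

\begin{ex}[Small rotations]\label{ex:rot}
Let $\psi=|0\rangle^{\otimes n}$ and $\phi=(\cos\theta\,|0\rangle+\sin\theta\,|1\rangle)^{\otimes n}$ with $\sin\theta=1/\sqrt n$.
By additivity, $\|\psi-\phi\|_{W_1}=\sqrt n$.
Suppose that the address is measured before each step.
Since $\phi$ is pure, an exact conversion must produce $\phi$ for every possible sequence of outcomes.
The qubits that do not occur in the sequence are still in the state $|0\rangle$, so all $n$ qubits have to be visited.
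\end{ex}

\section{The coding theorem}\label{sec:coding}
On many copies, idle steps are no longer needed, and the $W_1$ distance becomes a sharp threshold for the total number of steps.
A plan on $\ell$ copies acts on $\ell n$ qudits, still one at a time.

\begin{thm}[Coding theorem for the $W_1$ distance]\label{thm:coding}
Let $\Phi$ and $\Psi$ be quantum channels from $B$ to $A$, and let $r\ge0$.
\begin{enumerate}
\item If $r>W_1(\Phi,\Psi)$, there is $c>0$ such that for any large enough $\ell$ some plan with at most $r\ell$ steps leads from $\Phi^{\otimes\ell}$ to a channel $\Psi_\ell$ with $\frac12\|\Psi_\ell-\Psi^{\otimes\ell}\|_\diamond\le\mathrm{e}^{-c\ell}$.
\item If $r<W_1(\Phi,\Psi)$, there is $c>0$ such that any channel $\Psi_\ell$ reached from $\Phi^{\otimes\ell}$ in at most $r\ell$ steps satisfies $\frac12\|\Psi_\ell-\Psi^{\otimes\ell}\|_\diamond\ge1-2\,\mathrm{e}^{-c\ell}$.
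\end{enumerate}
\begin{proof}
For the first claim we can assume $\Phi\neq\Psi$.
Fix a plan as in \eqref{eq:uniform} with $N\delta<r$, and let $\delta'=r/N>\delta$.
Consider $\ell$ copies of this plan that run in parallel in $N$ rounds.
Let $Z_t$ be the observable that counts the copies with nonzero address in round $t$, which we call active.
For any $s>0$,
\begin{equation}
\big(V_{t-1}^{\otimes\ell}\big)^\dag\,\mathrm{e}^{sZ_t}\,V_{t-1}^{\otimes\ell}=\left(\I+(\mathrm{e}^s-1)\,C_t\right)^{\otimes\ell}\le\mathrm{e}^{\ell\delta(\mathrm{e}^s-1)}\,\I\,.
\end{equation}
Choosing $s$ small, we find $c'>0$ such that on any input, possibly entangled across the copies, the event $Z_t>\delta'\ell$ has probability at most $\mathrm{e}^{-c'\ell}$.

We replace round $t$ with $\lfloor\delta'\ell\rfloor$ steps.
The $j$-th of them visits the qudit addressed by the $j$-th active copy and applies the corresponding $U_i$.
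It is idle if fewer than $j$ copies are active.
These are valid steps, since they preserve the addresses of all the copies.
The last one is followed by $G^{\otimes\ell}$.
Their product coincides with $(U^{(t)})^{\otimes\ell}$ on the subspace $Z_t\le\delta'\ell$.
By a telescopic sum over the rounds, the final isometry is within $2N\mathrm{e}^{-c'\ell/2}$ of $V_N^{\otimes\ell}$ in operator norm.
This also bounds half the diamond distance between the channels, and the number of steps is at most $r\ell$.

For the second claim, choose $\omega$ such that $\rho=(\Phi\otimes\id_R)(\omega)$ and $\sigma=(\Psi\otimes\id_R)(\omega)$ have distance larger than $r$.
By \eqref{eq:dual}, after subtracting a multiple of the identity, there are $H$ and $r'$ with
\begin{equation}
\|H\|_L\le1\,,\qquad\Tr[H\rho]=0\,,\qquad\Tr[H\sigma]>r'>r\,.
\end{equation}
For each $i\in[n]$, let $H^{(i)}$ act trivially on the $i$-th qudit and satisfy $\|H-H^{(i)}\|_\infty\le1/2$.
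As $s\to0^+$,
\begin{equation}
\mathrm{e}^{-sH^{(i)}/2}\,\mathrm{e}^{sH}\,\mathrm{e}^{-sH^{(i)}/2}=\I+s\,\big(H-H^{(i)}\big)+O(s^2)\,,
\end{equation}
where the implicit constants, here and below, do not depend on $\ell$.
Hence there is $a=s/2+O(s^2)$, $a\ge0$, such that
\begin{equation}\label{eq:sandwich}
\mathrm{e}^{-a}\,\mathrm{e}^{sH^{(i)}}\le\mathrm{e}^{sH}\le\mathrm{e}^{a}\,\mathrm{e}^{sH^{(i)}}\qquad\forall\,i\in[n]\,.
\end{equation}
Let $F=(\mathrm{e}^{sH})^{\otimes\ell}$.
If the unitary operator $U_j$ acts on one of the $\ell n$ qudits and on the workspace, \eqref{eq:sandwich} applied to the copy containing that qudit gives $U_j^\dag FU_j\le\mathrm{e}^{2a}F$.
Since $F$ commutes with all the operators on the workspace, any step satisfies
\begin{equation}
U^\dag FU=\sum_jP_j\,U_j^\dag F\,U_j\,P_j\le\mathrm{e}^{2a}F\,.
\end{equation}
The output $\sigma_\ell$ of the plan on the input $\omega^{\otimes\ell}$ therefore obeys
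\begin{equation}
\Tr[F\sigma_\ell]\le\mathrm{e}^{2ar\ell}\left(\Tr\big[\mathrm{e}^{sH}\rho\big]\right)^\ell\le\mathrm{e}^{\ell\,(rs+O(s^2))}\,.
\end{equation}
Measure $H$ on each copy, and accept if the sum of the outcomes is at least $r'\ell$.
For $s$ small enough, Markov's inequality shows that $\sigma_\ell$ is accepted with probability at most $\mathrm{e}^{-c\ell}$.
By Hoeffding's inequality, $\sigma^{\otimes\ell}$ is accepted with probability at least $1-\mathrm{e}^{-c\ell}$, after decreasing $c>0$ if necessary.
\end{proof}
\end{thm}

\section{Applications}\label{sec:appl}

\subsection{Gentle measurements}
Aaronson and Rothblum \cite{AR} relate gentleness on product states to differential privacy, and Ref.~\cite{DMTL} suggests the $W_1$ distance as a tool to go beyond product states.
Theorem~\ref{thm:MK} characterizes gentleness in this distance on arbitrary states.

\begin{defn}[Damage]
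Let $\{\Lambda_y\}$ be a quantum instrument on $A$, \emph{i.e.}, a finite family of completely positive maps whose sum $\Lambda$ is a channel.
Its damage is $W_1(\id,\Lambda)$.
\end{defn}

\begin{cor}\label{cor:gentle}
The damage $D$ of an instrument is the infimum of the costs of the plans that start with a blank workspace and, followed by a measurement of the workspace, implement the instrument exactly.
For any $\epsilon>0$, $\lceil8D/\epsilon^2\rceil$ steps suffice to implement it with error $\epsilon$ in half the diamond distance.
\begin{proof}
Any such implementation is a plan from $\id$ to $\Lambda$.
Conversely, if $Y_y$ is a dilation of $\Lambda_y$, then $\sum_yY_y\otimes|y\rangle$ is a dilation of $\Lambda$.
Apply Theorem~\ref{thm:MK} with this final dilation, and measure $y$.
\end{proof}
\end{cor}

Ordinary query complexity is a special case.
Let $f$ be a Boolean function defined on a subset of $\{0,1\}^n$, and let $Q(f)$ be its quantum query complexity with error $1/3$.
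Let $D(f)$ be the infimum of the damage over the instruments on $n$ qubits whose outcome on $|x\rangle$ is $f(x)$ with probability at least $2/3$, for every $x$ in the domain.

\begin{cor}
There is a universal constant $C$ such that $D(f)\le Q(f)\le C\,(D(f)+1)$ for any $f$.
\begin{proof}
A query is a step where $U_i$ is a CNOT gate from the $i$-th qubit to the workspace, which gives the first inequality.

Conversely, by Corollary~\ref{cor:gentle} a plan with $T=O(D(f)+1)$ steps computes $f$ with probability at least $3/5$.
Let $X_i$ be the bit flip on the $i$-th qubit, and let $X^x=\prod_iX_i^{x_i}$.
The distribution of the outcome does not change if we replace the input $|x\rangle$ with $|0\rangle^{\otimes n}$ and each step $U$ with
\begin{equation}
X^x\,U\,X^x=G\,O_x\left(\sum_{i=0}^nU_iP_i\right)O_x\,,\qquad O_x=P_0+\sum_{i=1}^nX_i^{x_i}P_i\,.
\end{equation}
An algorithm can keep the $n$ qubits in its own memory and apply $O_x$ with one query to $x$.
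It then computes $f$ with $2T$ queries, and a constant number of repetitions brings the error below $1/3$.
\end{proof}
\end{cor}

\subsection{Multipartite entanglement}
Visits can be simulated by communication in the same way as queries \cite{BCW}.

\begin{cor}\label{cor:ent}
Let the $n$ qudits be distributed among $m$ parties, let $\psi$ and $\phi$ be pure states, and let $\epsilon>0$.
With local operations and at most
\begin{equation}
2m\left\lceil\frac{8\,\|\psi-\phi\|_{W_1}}{\epsilon^2}\right\rceil\big\lceil\log_2\left((n+1)\,d\right)\big\rceil
\end{equation}
qubits of communication, the parties can turn $\psi$ into a state $\sigma$ with $\frac12\|\sigma-\phi\|_1\le\epsilon$.
In particular, for fixed $m$ and $d$, if $\|\psi-\phi\|_{W_1}=o(n/\ln n)$ the conversion takes $o(n)$ qubits and has vanishing error.
\begin{proof}
We simulate the steps in \eqref{eq:approx}.
Since $\psi$ is pure, the first party can prepare the workspace alone.
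At each step, this party coherently copies the address into a register and sends it, together with a blank qudit, around all the parties.
The owner of the addressed qudit swaps it with the blank one, controlled on the register.
The first party applies $U_i$ to the workspace and the qudit received.
A second round puts the qudit back.
Since $U_i$ preserves the address, the first party can then erase the register and apply $G$.
Each step takes $2m$ messages of dimension $(n+1)\,d$.
For the last claim, let $\epsilon$ tend to zero slowly enough.
\end{proof}
\end{cor}

\section{The speed limit}\label{sec:speed}
In this section the qudits interact with an environment $E$.
We bound the speed in terms of the operator norm of the whole Hamiltonian, which can be much smaller than the sum of the norms of its terms.

\subsection{Upper bound}
The idea is to split the qudits at random into two parts.
A Lipschitz observable can be approximated on the large part, while an operator of low weight can be estimated without bias on the small part, and the two resulting operators commute.

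\begin{thm}[$W_1$ speed limit]\label{thm:speed}
Let $H$ be a self-adjoint operator on $AR$, and let $K$ be an operator on $AE$ of weight at most $k$, with $k\ge1$.
Then, for any $d$,
\begin{equation}\label{eq:comm}
\left\|[H,K]\right\|_\infty\le50\,n^{\frac{k}{k+1}}\,\|H\|_L\,\|K\|_\infty\,.
\end{equation}
In particular, if $K$ is self-adjoint, $\omega$ is any state of $AER$ and $\rho(t)=\Tr_E[\mathrm{e}^{-\mathrm{i}Kt}\,\omega\,\mathrm{e}^{\mathrm{i}Kt}]$, then
\begin{equation}\label{eq:speed}
\|\rho(t)-\rho(0)\|_{W_1}\le50\,n^{\frac{k}{k+1}}\,\|K\|_\infty\,|t|\,.
\end{equation}
\begin{proof}
We can assume $\|H\|_L\le1$ and $\|K\|_\infty\le1$.
Since $\Delta_i(H)=\Delta_i(H-H^{(i)})$, we have $\|\Delta_i(H)\|_\infty\le1$, and a telescopic sum gives
\begin{equation}\label{eq:tele}
\|H-\cE_J(H)\|_\infty\le|J|\qquad\forall\,J\subseteq[n]\,.
\end{equation}
Let $p=20\,n^{-1/(k+1)}$.
If $p\ge1$, we use that $\cE_{[n]}(H)$ commutes with $K$ to get $\|[H,K]\|_\infty\le2n\le40\,n^{k/(k+1)}$.

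If $p<1$, let $\xi_1,\ldots,\xi_n$ be independent Bernoulli variables with mean $p$, and let $J=\{i:\xi_i=1\}$.
With the components \eqref{eq:components}, define
\begin{equation}\label{eq:Kz}
K(z)=\sum_{|S|\le k}K_S\prod_{i\in S}z_i\,,\qquad z\in\mathbb{R}^n\,,
\end{equation}
and consider the random operators
\begin{equation}
\hat H=\cE_J(H)=\prod_{i=1}^n\left(\id-\xi_i\,\Delta_i\right)(H)\,,\qquad\hat K=K(\xi/p)\,.
\end{equation}
The operator $\hat K$ acts only on $E$ and on the qudits in $J$, where $\hat H$ acts trivially, so $[\hat H,\hat K]=0$.
Moreover, $\Ex\hat K=K$.
Setting $\bar H=\Ex\hat H$, we have from \eqref{eq:tele}
\begin{equation}\label{eq:split}
\|H-\bar H\|_\infty\le pn\,,\qquad[\bar H,K]=\Ex\,[\bar H-\hat H,\hat K]\,.
\end{equation}

We bound the second moments of the two random operators.
Revealing the $\xi_i$ one at a time, we write $\bar H-\hat H$ as the sum of the self-adjoint martingale differences
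\begin{equation}
D_i=(\xi_i-p)\prod_{j<i}\left(\id-\xi_j\Delta_j\right)\prod_{j>i}\left(\id-p\,\Delta_j\right)\Delta_i(H)\,.
\end{equation}
Each factor in the two products is a convex combination of $\id$ and $\cE_j$, hence $\|D_i\|_\infty\le|\xi_i-p|$.
Since $\Ex[D_iD_j]=0$ for $i\neq j$,
\begin{equation}\label{eq:varH}
\big\|\Ex\,(\bar H-\hat H)^2\big\|_\infty\le pn\,.
\end{equation}

Since \eqref{eq:Kz} is multilinear, $\Ex\,\hat K^\dag\hat K$ and $\Ex\,\hat K\hat K^\dag$ depend only on the first two moments of the independent variables $\xi_i/p$, which are $1$ and $1/p$.
We can thus replace these variables with $z_i=1\pm\sqrt{(1-p)/p}$, with independent uniform signs.
They satisfy
\begin{equation}
|2z_i-1|\le\frac{\sqrt p+2\sqrt{1-p}}{\sqrt p}\le\sqrt{\frac5p}\,,
\end{equation}
and Lemma~\ref{lem:cheb} of Appendix~\ref{app:lemmas} gives
\begin{equation}\label{eq:varK}
\big\|\Ex\,\hat K^\dag\hat K\big\|_\infty\le(20/p)^k\,,\qquad\big\|\Ex\,\hat K\hat K^\dag\big\|_\infty\le(20/p)^k\,.
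\end{equation}

For any random operators $X$ and $Y$, the Cauchy--Schwarz inequality gives $\|\Ex XY\|_\infty^2\le\|\Ex XX^\dag\|_\infty\|\Ex Y^\dag Y\|_\infty$.
Combining it with \eqref{eq:split}, \eqref{eq:varH} and \eqref{eq:varK}, we get
\begin{equation}
\|[H,K]\|_\infty\le2pn+2\sqrt{pn}\left(\frac{20}{p}\right)^{k/2}=\left(40+2\sqrt{20}\right)n^{\frac{k}{k+1}}\,,
\end{equation}
which proves \eqref{eq:comm}.
Finally, $\left|\frac{\mathrm{d}}{\mathrm{d}t}\Tr[H\rho(t)]\right|\le\|[H,K]\|_\infty$, and \eqref{eq:speed} follows from \eqref{eq:dual}.
\end{proof}
\end{thm}

\subsection{Optimality}
Theorem~\ref{thm:MK} lets us prove that two states are far apart without exhibiting a Lipschitz observable: it is enough to rule out short plans.
The Hamiltonian below tests whether the environment is maximally entangled with a qudit shared among some $k$ sites.
By monogamy, the tests for different sets of sites are almost orthogonal, and their sum has bounded norm.
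A mover, instead, has to search for the sites.
For $k=1$, the Hamiltonian is the operator that appears in port-based teleportation \cite{IH}.

\begin{thm}[Optimality of the speed limit]\label{thm:opt}
Let $n\ge24$, let $1\le k\le n/6$, let $d\ge100\,n^k$ be prime, and let $E$ be one additional qudit.
There are a Hamiltonian $K$ on $AE$ of weight at most $k$ with $\|K\|_\infty\le2$ and a pure state $\psi$ of $AE$ such that $\phi=\mathrm{e}^{-\mathrm{i}\pi K}\psi$ satisfies
\begin{equation}\label{eq:opt}
\left\|\Tr_E\,\psi-\Tr_E\,\phi\right\|_{W_1}\ge\frac{1}{300}\,n^{\frac{k}{k+1}}\,.
\end{equation}
\begin{proof}
Let $m=\lfloor n/6\rfloor$, so that $m\ge4$, $m\ge k$ and $m\ge n/8$.
In this proof $S$ and $S'$ range over the $\nu=\binom mk$ subsets of $[m]$ of size $k$.
Note that $\nu/d\le1/100$.

\emph{The Hamiltonian.}
Let $X|a\rangle=|a+1\rangle$ and $Z|a\rangle=\zeta^a|a\rangle$, where $a\in\mathbb{Z}_d$ and $\zeta=\mathrm{e}^{2\pi\mathrm{i}/d}$.
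The operators
\begin{equation}
\mathsf{X}_S=X_E^{-k}\prod_{i\in S}X_i\,,\qquad\mathsf{Z}_S=Z_E\prod_{i\in S}Z_i
\end{equation}
satisfy $\mathsf{Z}_S\mathsf{X}_{S'}=\zeta^{|S\cap S'|-k}\,\mathsf{X}_{S'}\mathsf{Z}_S$.
The phase is $1$ if $S=S'$, and is a primitive $d$-th root of unity otherwise.
We define
\begin{equation}
\Pi_S=\frac{1}{d^2}\sum_{a,b\in\mathbb{Z}_d}\mathsf{X}_S^a\,\mathsf{Z}_S^b\,,\qquad K=\sum_S\Pi_S\,.
\end{equation}
Then $\Pi_S$ is the projector onto the vectors fixed by $\mathsf{X}_S$ and $\mathsf{Z}_S$, and $K$ has weight at most $k$.
If $S'\neq S$ and $(a,b)\neq(0,0)$, conjugation by either $\mathsf{X}_S$ or $\mathsf{Z}_S$ multiplies $\mathsf{X}_{S'}^a\mathsf{Z}_{S'}^b$ by a nontrivial phase, so $\Pi_S\mathsf{X}_{S'}^a\mathsf{Z}_{S'}^b\Pi_S=0$.
Therefore,
\begin{equation}\label{eq:mono}
\Pi_S\,\Pi_{S'}\,\Pi_S=\frac{\Pi_S}{d^2}\,,\qquad\|\Pi_{S'}\Pi_S\|_\infty=\frac1d\,,\qquad S\neq S'\,.
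\end{equation}
The norm of $K$ equals the norm of the block matrix with entries $\Pi_S\Pi_{S'}$, which is at most $1+\nu/d\le2$.

Let $\tau$ be the maximally mixed state of $E$ and the first $m$ qudits, and let $\tau_S=d^2\,\Pi_S\,\tau$.
Since $X^aZ^b$ is traceless unless $a=b=0$, each $\tau_S$ is a state, and
\begin{equation}\label{eq:hidden}
\cE_i(\tau_S)=\tau\qquad\forall\,i\in S\,.
\end{equation}

\emph{The state.}
Let $\Omega$ be a purification of $\tau$ with $m+1$ further qudits.
Then $\Omega_S=d\,\Pi_S\,\Omega$ is a purification of $\tau_S$.
One more qudit has room for orthonormal labels $|\emptyset\rangle$ and $|S\rangle$.
We call $R$ the system of these $m+2$ qudits, and set
\begin{equation}
\psi_\pm=\frac{1}{\sqrt2}\left(\Omega\otimes|\emptyset\rangle\pm\frac{1}{\sqrt\nu}\sum_S\Omega_S\otimes|S\rangle\right)\,.
\end{equation}
From $\|\Pi_S\Omega\|=1/d$ and \eqref{eq:mono},
\begin{equation}\label{eq:eigen}
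\|K\,\Omega\|\le\frac\nu d\,,\qquad\|(K-\I)\,\Omega_S\|\le\frac\nu d\,,\qquad\text{hence}\qquad\left\|\mathrm{e}^{-\mathrm{i}\pi K}\psi_+-\psi_-\right\|\le\frac{\pi\nu}{d}\le\frac{\pi}{100}\,.
\end{equation}

We now store $R$ in the last $n-m$ qudits of $A$.
For any prime $d$, any length $3\le n'\le d$ and any $t\le n'/2$, there is a quantum code with $n'-2t$ logical qudits and distance $t+1$ \cite{GBR}.
We take $n'=n-m$ and $t=m$, and observe that $n'-2t\ge3m\ge m+2$.
We get an isometry $\mathcal{V}$ from $R$ to the last $n-m$ qudits such that $\mathcal{V}^\dag Y\mathcal{V}$ is a multiple of the identity for any operator $Y$ on these qudits of weight at most $m$.
Let $\psi=\mathcal{V}\psi_+$.

\emph{The distance.}
Let $w$ be the left-hand side of \eqref{eq:opt}, and let $T=\lfloor m^{k/(k+1)}/2\rfloor$, so that $1\le T\le m$.
The vectors $\psi$ and $\phi$ are purifications of the two states in \eqref{eq:opt}.
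By \eqref{eq:approx} and \eqref{eq:eigen}, there is a product $U$ of $T$ steps with workspace $EM'$ such that
\begin{equation}\label{eq:close}
\left\|U\left(\mathcal{V}\psi_+\otimes|0\rangle\right)-\mathcal{V}\psi_-\otimes|0\rangle\right\|\le\sqrt{\frac{8w}{T}}+\frac{\pi}{100}\,,
\end{equation}
where $|0\rangle$ is a unit vector of $M'$.
Fix a unit vector $|c\rangle$ in the range of $\mathcal{V}$.
Since $U$ has weight at most $T\le m$, we have $\mathcal{V}^\dag U\mathcal{V}=\I_R\otimes\langle c|U|c\rangle$.
The inner product of the two vectors in \eqref{eq:close} is therefore
\begin{equation}\label{eq:amp}
\langle\psi_-|L|\psi_+\rangle=\frac{1}{2\nu}\sum_S\Tr\left[(\tau-\tau_S)\,L\right]\,,\qquad L=\langle c,0|U|c,0\rangle\,,
\end{equation}
where $L$ acts only on $E$ and the first $m$ qudits.

Regard the last $n-m$ qudits as part of the workspace.
The visits to them can be absorbed in the operators $G$, so $U$ is a product of $T$ steps on the first $m$ qudits.
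By \eqref{eq:hidden} and Lemma~\ref{lem:hidden} of Appendix~\ref{app:lemmas}, the modulus of \eqref{eq:amp} is at most
\begin{equation}
\sqrt{\frac{k\,T^{k+1}}{m^k}}\le\sqrt{\frac{k}{2^{k+1}}}\le\frac12\,.
\end{equation}
The left-hand side of \eqref{eq:close} is then at least $1$, and
\begin{equation}
w\ge\frac T9\ge\frac{m^{k/(k+1)}}{36}\ge\frac{n^{k/(k+1)}}{288}\,.\qedhere
\end{equation}
\end{proof}
\end{thm}

\begin{rem}[Closed systems]\label{rem:closed}
If $E$ is counted among the qudits, $K$ is a Hamiltonian of weight at most $k+1$ on $n+1$ qudits without environment.
Since discarding a qudit cannot increase the distance, $\|\psi-\phi\|_{W_1}\ge n^{k/(k+1)}/300$.
\end{rem}

\subsection{Channels of low weight}
A classical channel that changes at most $k$ symbols displaces any distribution by at most $k$.
In the quantum case with unrestricted local dimension, macroscopic displacements begin at logarithmic weight.
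The weight of the Kraus operators therefore cannot replace the cost in Theorem~\ref{thm:MK}.

\begin{cor}\label{cor:kraus}
If the channel $\Lambda$ on $n$ qudits has Kraus operators of weight at most $k$, with $k\ge1$, then
\begin{equation}\label{eq:kraus}
W_1(\id,\Lambda)\le50\,n^{\frac{k}{k+1}}\,,
\end{equation}
which is $o(n)$ for $k=o(\ln n)$.
Conversely, for any large $n$ there are a dimension $d=\mathrm{e}^{O(\ln^2n)}$, a channel $\Lambda$ on $n+1$ qudits with Kraus operators of weight $O(\ln n)$, and a pure state $\psi$ such that $\|\Lambda(\psi)-\psi\|_{W_1}=\Omega(n)$.
\begin{proof}
If $L_a$ are the Kraus operators, $K=\sum_aL_a\otimes|a\rangle\langle0|_E$ has unit norm and weight at most $k$.
For any $H$ on $AR$ we have $(\Lambda^\dag\otimes\id_R)(H)-H=\langle0|K^\dag[H,K]|0\rangle$, so \eqref{eq:comm} and \eqref{eq:dual} give \eqref{eq:kraus}.

For the converse, take the construction of Theorem~\ref{thm:opt} with $k=\lceil\ln n\rceil$ and a prime $d$ between $n^{2k+1}$ and $2\,n^{2k+1}$, so that $\nu^2/d\le1/n$.
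Let $\lambda=(1+4\nu(\nu-1)/d)^{-1/2}$ and $L_0=\lambda\,(\I-2K)$.
Then,
\begin{equation}
\I-L_0^2=\sum_{\{S,S'\}}4\lambda^2\left(\frac2d\,\I-\Pi_S\Pi_{S'}-\Pi_{S'}\Pi_S\right)\,,
\end{equation}
where the sum runs over the unordered pairs of distinct sets.
By \eqref{eq:mono} each term is positive semidefinite, and it acts on at most $2k+1$ qudits including $E$.
The square roots of the terms, together with $L_0$, are the Kraus operators of a channel $\Lambda$.
From \eqref{eq:eigen} we have $\|L_0\psi-\phi\|=O(1/n)$.
Hence $\|\Lambda(\psi)-\phi\|_1=O(1/n)$ and $\|\Lambda(\psi)-\phi\|_{W_1}=O(1)$.
On the other hand, Remark~\ref{rem:closed} gives $\|\psi-\phi\|_{W_1}\ge n/(300\,\mathrm{e})$.
\end{proof}
\end{cor}

\section{Future perspectives}\label{sec:future}
We have shown that the quantum $W_1$ distance has all three formulations of its classical counterpart: through flows, through Lipschitz observables and through transport plans.
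We leave the following questions open.

\begin{itemize}
\item {\bf Closed systems and small dimension}

Without environment, Theorem~\ref{thm:speed} and Remark~\ref{rem:closed} place the optimal exponent for weight $k$ between $(k-1)/k$ and $k/(k+1)$.
We have not determined it, nor the optimal exponent when $d$ is fixed.

\item {\bf Multipartite entanglement}

The entropy per qudit is continuous under perturbations of size $o(n)$ \cite{DT23}, while Corollary~\ref{cor:ent} needs $o(n/\ln n)$ because the addresses are transmitted.
It would be interesting to know whether this logarithm is necessary with three or more parties.

\item {\bf Quantum rate distortion theory}

The distortion $W_1(\id,\Lambda)$ of a compression scheme $\Lambda$ is the cost of repairing its output for a mover who holds the discarded systems.
This is an operational distortion measure that does not require a product source, and its tradeoff with the rate remains to be studied.

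\item {\bf Distances of higher order}

The classical $W_\alpha$ distances use higher moments of the cost of a plan.
Transport plans with a variable number of steps may give quantum versions that extend the $W_1$ distance of Ref.~\cite{DMTL}.
\end{itemize}

\appendices
\section{Lemmas}\label{app:lemmas}

\begin{lem}\label{lem:flow}
For any channels $\Phi$ and $\Psi$ from $B$ to $A$, there are completely positive maps $\Lambda_i,\,\Lambda_i'$, $i\in[n]$, that satisfy \eqref{eq:flow} and $\sum_{i=1}^n\Lambda_i^\dag(\I)\le W_1(\Phi,\Psi)\,\I$.
\begin{proof}
Let $w=W_1(\Phi,\Psi)$, and let $\mathcal{C}$ be the set of the operators $\sum_i\Lambda_i^\dag(\I)$ obtained from completely positive solutions of \eqref{eq:flow}.
It is a convex set of positive semidefinite operators.

Let $\omega_B$ be a state of full rank, with purification $\omega$ on $BR$ and $\dim R=\dim B$.
By Choi's theorem, $\Lambda\mapsto(\Lambda\otimes\id_R)(\omega)$ is a linear bijection that sends the completely positive maps onto the positive semidefinite operators, and it commutes with the partial traces over the qudits.
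Take an optimal decomposition \eqref{eq:norm} of $((\Psi-\Phi)\otimes\id_R)(\omega)$.
Let $\Lambda_i'$ and $\Lambda_i$ be the maps that correspond to the positive and negative parts of $X^{(i)}$, both of which have trace $\|X^{(i)}\|_1/2$.
These maps solve \eqref{eq:flow}.
Hence, for any $\omega_B$ of full rank,
\begin{equation}\label{eq:pointwise}
\exists\,C\in\mathcal{C}:\quad\Tr[\omega_B\,C]\le w\,.
\end{equation}

Let $w'>w$, and suppose that $\mathcal{C}$ is disjoint from the open convex set of the self-adjoint operators $Y<w'\,\I$.
Then there is a self-adjoint $\eta\neq0$ such that $\Tr[\eta\,C]\ge\Tr[\eta\,Y]$ for all $C\in\mathcal{C}$ and all such $Y$.
This forces $\eta\ge0$, and after normalization $\eta$ is a state with $\Tr[\eta\,C]\ge w'$ for all $C\in\mathcal{C}$.
For small $\epsilon>0$, the state $(1-\epsilon)\,\eta+\epsilon\,\I/\dim B$ contradicts \eqref{eq:pointwise}.

For any $w'>w$ there is thus a solution with $C\le w'\,\I$.
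The solutions with $C\le(w+1)\,\I$ form a compact set, since ${\Lambda_i'}^\dag(\I)=\Lambda_i^\dag(\I)$, and we can let $w'$ tend to $w$.
\end{proof}
\end{lem}

\begin{lem}\label{lem:cheb}
Let $K$ have weight at most $k$ and $\|K\|_\infty\le1$, and let $\lambda\ge1$.
If $|2z_i-1|\le\lambda$ for all $i\in[n]$, the operator \eqref{eq:Kz} satisfies $\|K(z)\|_\infty\le(2\lambda)^k$.
\begin{proof}
We have $K(y)=\prod_i\left(y_i\,\id+(1-y_i)\,\cE_i\right)(K)$, hence $\|K(y)\|_\infty\le1$ for $y\in[0,1]^n$.
Let $y_i(t)=\frac12+\frac t\lambda\left(z_i-\frac12\right)$.
For any unit vectors $u$ and $v$, the function $t\mapsto\mathrm{Re}\,\langle u|K(y(t))|v\rangle$ is a real polynomial of degree at most $k$ with modulus at most $1$ on $[-1,1]$.
At $t=\lambda$, any such polynomial is bounded by the Chebyshev polynomial of degree $k$ \cite{Rivlin}, whose value is at most $(2\lambda)^k$.
Since $y(\lambda)=z$, this is the claim.
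\end{proof}
\end{lem}

\begin{lem}\label{lem:hidden}
Let $k,\,T\in[m]$, and let $\tau$ be the maximally mixed state of $m$ qudits and a system $E$.
For each $S\subseteq[m]$ of size $k$, let $\tau_S$ be a state that satisfies \eqref{eq:hidden}.
Let $U$ be a product of $T$ steps on the $m$ qudits with workspace $EM'$, and let $L=\langle0|U|0\rangle$ for a unit vector $|0\rangle$ of $M'$.
Then, for uniformly random $S$,
\begin{equation}
\Ex_S\left|\Tr\left[(\tau_S-\tau)\,L\right]\right|\le2\sqrt{\frac{k\,T^{k+1}}{m^k}}\,.
\end{equation}
\begin{proof}
Let $V_0$ be the isometry that appends $|0\rangle$, and let $V_t$ be $V_0$ followed by the first $t$ steps.
It has weight at most $t$.
For any linear map $Y$ between the same spaces as $V_0$, define the seminorms
\begin{equation}
\|Y\|_\tau^2=\Tr\big[\tau\,Y^\dag Y\big]\,,\qquad\|Y\|_{\tau_S}^2=\Tr\big[\tau_S\,Y^\dag Y\big]\,.
\end{equation}
Both are invariant under left multiplication by unitary operators.
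For $i\in S$, \eqref{eq:hidden} gives
\begin{equation}\label{eq:transfer}
\|\cE_i(Y)\|_{\tau_S}=\|\cE_i(Y)\|_\tau\le\|Y\|_\tau\,.
\end{equation}

The operator $L-\Delta_S(L)$ is a sum of terms, each acting trivially on some qudit of $S$, so it has the same expectation value in $\tau_S$ and $\tau$.
Moreover, $\Tr[\tau\,\Delta_S(L)]=0$ and $\Delta_S(L)=V_0^\dag\Delta_S(V_T)$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:final}
\left|\Tr\left[(\tau_S-\tau)\,L\right]\right|=\left|\Tr\big[\tau_S\,V_0^\dag\,\Delta_S(V_T)\big]\right|\le\|\Delta_S(V_T)\|_{\tau_S}\,.
\end{equation}

We bound the growth of the right-hand side in one step.
Write the $t$-th step as in \eqref{eq:step}, and for $i\in S$ let $Y^{(i)}=\Delta_{S\setminus\{i\}}(P_iV_{t-1})$.
Left multiplication by $U_i$ commutes with $\Delta_j$ for any $j\neq i$, and left multiplication by $G$ or $P_i$ commutes with every $\Delta_j$.
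Therefore,
\begin{equation}
\Delta_S(V_t)-U^{(t)}\Delta_S(V_{t-1})=G\sum_{i\in S}\left(U_i\,\cE_i\big(Y^{(i)}\big)-\cE_i\big(U_iY^{(i)}\big)\right)\,.
\end{equation}
By \eqref{eq:transfer}, the $i$-th term of the sum has $\tau_S$-seminorm at most $2\,\|Y^{(i)}\|_\tau$.
Its range lies in the range of $P_i$, so the terms are mutually orthogonal, and
\begin{equation}\label{eq:growth}
\|\Delta_S(V_t)\|_{\tau_S}\le\|\Delta_S(V_{t-1})\|_{\tau_S}+2\left(\sum_{i\in S}\big\|Y^{(i)}\big\|_\tau^2\right)^{1/2}\,.
\end{equation}
In terms of the components \eqref{eq:components},
\begin{equation}
\big\|Y^{(i)}\big\|_\tau^2=\sum_{J\supseteq S\setminus\{i\}}\left\|(P_iV_{t-1})_J\right\|_\tau^2\,,\qquad\sum_{i=1}^m\sum_J\left\|(P_iV_{t-1})_J\right\|_\tau^2\le1\,,
\end{equation}
and only the sets with $|J|\le T-1$ contribute.
For fixed $i$ and such a $J$, at most $\binom{T-1}{k-1}$ sets $S$ satisfy $i\in S$ and $S\setminus\{i\}\subseteq J$.
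Hence,
\begin{equation}
\Ex_S\sum_{i\in S}\big\|Y^{(i)}\big\|_\tau^2\le\frac{\binom{T-1}{k-1}}{\binom mk}=\frac kT\,\frac{\binom Tk}{\binom mk}\le\frac{k\,T^{k-1}}{m^k}\,.
\end{equation}
We average \eqref{eq:growth} over $S$, apply Jensen's inequality, and sum over the $T$ steps starting from $\Delta_S(V_0)=0$.
Together with \eqref{eq:final}, this proves the claim.
\end{proof}
\end{lem}

\end{document}
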